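# Decoy Permutations under Dependence: Sharp Thresholds and Null-Free FDR Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** The target-decoy procedure controls the false discovery rate (FDR) for every score and sample size when the variables are independent. We study it when the subjects are independent but the variables are not. Dependence is measured by a constant $\lambda$ of the distribution of a single subject. For a Gaussian copula, $\lambda$ is at most the largest eigenvalue of the correlation matrix. Fix the number $t-1$ of permutations, drawn independently for each variable, and let $h=\lfloor t/2\rfloor$. We prove that the worst-case FDR at level $\alpha$, over all scores, sample sizes and numbers of variables, tends to zero if and only if $\alpha\lambda^{h/(h+1)}\to0$. If one permutation is used and the null variables have the same joint law in both groups, the condition becomes $\alpha(1+\log\lambda)\to0$. Replacing the usual $+1$ by an offset of order $\lambda$, and slightly lowering the level, restores finite-sample control. For variables with finitely many values the offset can be estimated, which gives finite-sample FDR control under arbitrary unknown dependence between the variables.

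## 1. Introduction

### 1.1 Existing approaches to dependence

He, Li, Fu, Gong and Sun (2018) proposed to test the variables of a case-control study by letting each observed score compete with scores from permuted samples. Their procedure needs neither a null distribution nor an estimate of the null proportion. It accepts any score that is symmetric within the groups, and one permutation per variable is enough.

Their proof requires independent variables, and they asked whether decoy permutations give FDR control under some form of dependence. Their dependent simulations do not settle this. The shared random term there is added to every observation, so it cancels from the $t$ and rank-sum statistics.

The usual theory does not answer the question either. It assumes properties of the scores, such as positive regression dependence (Benjamini and Yekutieli, 2001) or convergence of empirical distributions (Storey et al., 2004), or it treats a particular statistic in large samples (Liu and Shao, 2014). A null-free method calls for a condition on the data that works for all scores and all sample sizes. Some condition is needed, since thresholds of this kind can fail badly under dependence (Zhang, 2026).

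### 1.2 Our approach to dependence

We assume independent subjects and measure the dependence among the null variables of one subject by a number $\lambda$. It lies between $1$ and the number of variables, so every distribution is covered.

The following table gives the exact conditions under which the worst-case FDR of the unmodified procedure at level $\alpha$ tends to zero.

| Null variables have the same | Permutations per variable | Necessary and sufficient condition |
|---|---|---|
| joint law in both groups | $1$ | $\alpha(1+\log\lambda)\to0$ |
| marginal laws in both groups | $1$ or $2$ | $\alpha\sqrt\lambda\to0$ |
| marginal laws in both groups | $2h-1$ or $2h$, with $h$ fixed | $\alpha\lambda^{h/(h+1)}\to0$ |

Thus additional permutations make the procedure less robust. The reason for the robustness of a single permutation is that decoys are independent given the data, however dependent the targets are.

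We also show how to recover the nominal level. An offset of order $\lambda$ in the decoy count suffices, together with an arbitrarily small reduction of the level, and this order is necessary. The unmodified procedure is asymptotically valid when its discoveries greatly outnumber $\lambda$, even at a fixed sample size. For variables with finitely many values, the offset can be computed from the same data, with no assumption on the dependence between variables.

Section 2 gives the procedures and theorems. Section 3 proves the lower bounds by examples. Section 4 discusses related works, and Section 5 concludes. The upper bounds are proved in the Supplementary Materials.

## 2. The target-decoy approach with dependent variables

### 2.1 Problem formulation

We observe $m$ variables on $n=n_1+n_0$ independent subjects. The first $n_1$ subjects are cases and have a common law on $\mathbb R^m$. The others are controls and have another common law. Variable $j$ is *null* if its marginal law is the same in the two groups, and $\mathcal N$ is the set of null variables. The *joint null* holds if the whole vector $(X_j)_{j\in\mathcal N}$ has the same law in the two groups. We assume it only where stated.

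The false discovery proportion (FDP) is the number of rejected null variables divided by the number of rejections, with $0/0=0$. The FDR is its expectation.

A *score* is a measurable function $S:\mathbb R^n\to\mathbb R$ that is invariant under permutations within each group. Larger scores are more significant.

The *dependence constant* is the smallest $\lambda\ge1$ such that
$$\operatorname{Var}\Big(\sum_{j\in\mathcal N}f_j(X_j)\Big)\le\lambda\sum_{j\in\mathcal N}\operatorname{Var}f_j(X_j)\tag{2.1}$$
for all square-integrable $f_j$, both when $X$ is a single case and when it is a single control. It places no restriction on the non-null variables. Three standard bounds are useful.

- By the Cauchy–Schwarz inequality, $\lambda\le\max(1,|\mathcal N|)$.
- If each null variable is pairwise independent of all but at most $\Delta-1$ other null variables in each group, then $\lambda\le\Delta$.
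- Suppose that in each group $X_j=\varphi_j(G_j)$, where $G$ is Gaussian with a correlation matrix $\Sigma$. Then $\lambda$ is at most the larger of the two operator norms $\|\Sigma\|$. This follows from Hermite expansion, since the entrywise powers of $\Sigma$ have norm at most $\|\Sigma\|$ (see Guo and Zhang, 2022).

### 2.2 The target-decoy procedure with an offset

Fix an integer $t\ge2$, a level $\alpha\in(0,1)$ and an offset $b>0$.

*Algorithm 1: the target-decoy procedure with offset $b$*

1. For each variable, compute the target score from the data and $t-1$ decoy scores from uniform random permutations of its $n$ values. All permutations are independent. Rank the $t$ scores in descending order, breaking ties at random.
2. Let $i$ be the rank of the target. If $i<(t+1)/2$, give the variable a *target label* and use the target score as its final score. If $i>(t+1)/2$, give it a *decoy label* and use the score of rank $i-\lceil t/2\rceil$. If $i=(t+1)/2$, choose the label by a fair coin and use the target score.
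3. List the variables in descending order of final score. Break ties in ascending order of independent uniform variables $\eta_1,\dots,\eta_m$.
4. Find the longest initial segment whose numbers $T$ and $D$ of target and decoy labels satisfy
$$D+b\le\alpha T.\tag{2.2}$$
Reject the variables with target labels in that segment. If there is no such segment, reject nothing.

With $b=1$, this is the simplified procedure of He et al. (2018). We call it the *unmodified procedure*.

### 2.3 The procedure with an adaptive offset

Suppose that every variable takes values in $\{1,\dots,K\}$, where $K\ge2$, and that $n_0,n_1\ge2$. Examples are genotypes and measurements grouped at prespecified cut points. For a subject $x$, let $e(x)\in\{0,1\}^{mK}$ be the vector of indicators $1\{x_j=k\}$. Fix a target FDR $q\in(0,1)$ and a tolerance $\varepsilon\in(0,1)$.

*Algorithm 2: the target-decoy procedure with an adaptive offset*

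1. Put
$$\alpha=\frac{(1-\varepsilon)q}{(1+6\varepsilon)^2},\qquad \ell_0=\log_2\frac3{\varepsilon q},\qquad \nu=\min\{\lfloor n_0/2\rfloor,\lfloor n_1/2\rfloor\}.$$
2. In group $g\in\{0,1\}$, take the first $\nu$ consecutive pairs of subjects $(x,x')$. Let $\widehat\Gamma_g$ be the average over these pairs of $\frac12(e(x)-e(x'))(e(x)-e(x'))^{\mathsf T}$.
3. Let $\hat\kappa$ be the smallest relative frequency, among all $n$ subjects, of any of the $K$ values of any variable. If $n\hat\kappa<\ell_0$, put $\hat\lambda=\infty$. Otherwise put
$$\hat\lambda=\frac{12}{\hat\kappa}\max\Big\{\|\widehat\Gamma_0\|,\ \|\widehat\Gamma_1\|,\ \frac{4m\ell_0}{\nu}\Big\}.$$
4. Run Algorithm 1 on all the data, at level $\alpha$ and with offset $\hat b=\hat\lambda\varepsilon^{-3}\log(e/\alpha)$.

### 2.4 Control theorems

Let $h=\lfloor t/2\rfloor$. The letters $c$ and $C$ denote positive constants that depend only on $t$ and may change from line to line.

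Let $W_t(\alpha,\lambda)$ be the supremum of the FDR of the unmodified procedure over all $m,n_0,n_1$, all scores, and all distributions with dependence constant at most $\lambda$.

**Theorem 1.** *Put $x=\alpha\lambda^{h/(h+1)}$. Then $W_t(\alpha,\lambda)\ge c\min\{1,x\}$. If $x\le1$, then*
$$W_t(\alpha,\lambda)\le C\,x^{(h+1)/(2h)}\log^2(e/x).$$
*Consequently, for fixed $t$, $W_t(\alpha,\lambda)\to0$ if and only if $\alpha\lambda^{h/(h+1)}\to0$.*

For $t=2$ and $t=3$, the theorem determines the worst-case FDR as $\min\{1,\alpha\sqrt\lambda\}$, up to the logarithmic factor.

Let $W^{\mathrm J}(\alpha,\lambda)$ be the same supremum for $t=2$, restricted to distributions that satisfy the joint null.

**Theorem 2.** *We have $W^{\mathrm J}(\alpha,\lambda)\ge c\min\{1,\alpha(1+\log^+(\alpha\lambda))\}$. If $x=\alpha(1+\log\lambda)\le1$, then*
$$W^{\mathrm J}(\alpha,\lambda)\le C\,x\log^2(e/x).$$
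*Consequently, $W^{\mathrm J}(\alpha,\lambda)\to0$ if and only if $\alpha(1+\log\lambda)\to0$.*

The last assertion uses $\alpha\log\lambda=\alpha\log(\alpha\lambda)+\alpha\log(1/\alpha)$. Since $\lambda\le m$, Theorem 2 gives a correction of Benjamini–Yekutieli type for arbitrary dependence under the joint null. The null distributions of the scores may be unknown and all different.

**Theorem 3.** *Suppose the dependence constant is at most $\lambda$, and let $\varepsilon\in(0,1]$. If $b\ge\lambda\varepsilon^{-3}\log(e/\alpha)$, then for all $m,n_0,n_1,t$ and every score, Algorithm 1 satisfies*
$$\mathrm{FDR}\le(1+6\varepsilon)^2\alpha.$$
*Conversely, if $1\le b\le c\,\alpha^{1+1/h}\lambda$, then the FDR exceeds $1/2$ for some score and some model with dependence constant at most $\lambda$.*

**Corollary 1.** *Let $R$ be the number of discoveries of the unmodified procedure at a fixed level $\alpha$. Along any sequence of models and scores such that $\Pr(0<R\le A\lambda)\to0$ for every fixed $A$, we have $\limsup\mathrm{FDR}\le\alpha$. The sample size need not grow.*

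**Theorem 4.** *Consider the setting of Section 2.3, with any score and any $t$.*

*(a) Algorithm 2 has $\mathrm{FDR}\le q$ for every pair of case and control distributions.*

*(b) Fix $K,q,\varepsilon$ and $\kappa_0>0$, and let $\log(2m)=o(\nu)$. Suppose every value of every variable has expected relative frequency at least $\kappa_0$ among the $n$ subjects. Let $\lambda_*$ be the constant in (2.1) with all $m$ variables in place of $\mathcal N$. Then*
$$\hat b=O_P\big(\lambda_*+m\log(2m)/\nu\big).$$

*(c) Let $\alpha'<\alpha$. If the unmodified procedure at level $\alpha'$, with the same random draws, makes at least $\hat b/(\alpha-\alpha')$ discoveries, then Algorithm 2 makes all of them.*

For example, suppose that the conditions of (b) hold, that $\lambda_*=o(m)$, and that the unmodified procedure at some level $\alpha'<q$ rejects at least a fixed fraction of the variables with probability tending to one. For a sufficiently small $\varepsilon$, Algorithm 2 then retains all these discoveries with probability tending to one. In particular, it retains the gain from adapting to the null proportion.

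## 3. Worst-case examples

### 3.1 A hidden shift

This example proves the lower bounds in Theorems 1 and 3. Let $L=\lfloor\lambda\rfloor$, let $n_0=n_1$, and let $p\ge n^2$ be prime. Put $\sigma_i=1$ for cases and $\sigma_i=-1$ for controls.

For subject $i$, draw a uniform residue $u_i$ modulo $p$ and fair bits $w_{i1},\dots,w_{iL}$, all independent. Define
$$z_{ij}=(u_i+\sigma_iw_{ij})\bmod p,\qquad X_{ij}=2z_{ij}+w_{ij}.$$
As in a one-time pad, $X_{ij}$ is uniform on $\{0,\dots,2p-1\}$ in both groups. These $L$ variables are therefore null, and their dependence constant is at most $L$. Use the score
$$S=\Big(\sum_{i\le n}z_i\bmod p\Big)+\frac1{n_1+1}\sum_{i\le n_1}w_i .$$

The integer part of $S$ is unchanged by every permutation. For variable $j$ it equals $(H+\Delta_j)\bmod p$, where $H=\sum_iu_i\bmod p$ is uniform and $\Delta_j=\sum_i\sigma_iw_{ij}$. With probability tending to one as $n\to\infty$, all the numbers $H+\Delta_j$ lie in $[0,p-2]$. The null variables are then listed in descending order of $\Delta_j$.

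Within variable $j$, the $t$ scores are ranked according to $\Delta_j$ and its permuted versions. The normalized inner products of the corresponding sign vectors tend to zero in probability. By the central limit theorem, the $Lt$ standardized statistics converge to independent standard normal variables.

The limiting list therefore has a simple description. The null variables appear in ascending order of independent uniform variables $P_1,\dots,P_L$, and each decoy of variable $j$ beats its target independently with probability $P_j$. A decoy label requires at least $h$ such decoys, so it has conditional probability at most $2^tP_j^h$. The $v$th order statistic satisfies
$$\mathbb EP_{(v)}^h=\prod_{i=0}^{h-1}\frac{v+i}{L+1+i}\le\Big(\frac{hv}L\Big)^h.$$
Hence the number $D_v$ of decoy labels among the first $v$ null variables satisfies, in the limit,
$$\mathbb ED_v\le C_0v^{h+1}/L^h,\qquad C_0=2^th^h.\tag{3.1}$$

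*Lower bound in Theorem 1.* Take $v=\max\{1,\lfloor(L^h/(2C_0))^{1/(h+1)}\rfloor\}$, so that $v\ge c\lambda^{h/(h+1)}$. Then $\Pr(D_v=0)\ge1/2$. For $v>1$ this follows from (3.1). For $v=1$ it holds because $P_{(1)}$ is stochastically at most a uniform variable, for which the two labels are equally likely.

Add $m_1=\lceil1/\alpha\rceil$ non-null variables. They have $(z,w)=(0,0)$ in controls and $(z,w)=(z_*,1)$ in cases, where $n_1z_*\equiv-1\pmod p$. With probability tending to one, they head the list and have target labels. When also $D_v=0$, the first $m_1+v$ variables satisfy (2.2) with $b=1$, and
$$\mathrm{FDP}\ge\frac v{m_1+v}\ge\frac13\min\{1,\alpha v\}.$$
Thus $W_t(\alpha,\lambda)\ge\min\{1,\alpha v\}/6$.

*Converse in Theorem 3.* Use only the null variables. Put $\gamma=(\alpha/(16C_0))^{1/h}$ and $v=\lfloor\gamma L\rfloor$, and suppose $1\le b\le\alpha\gamma\lambda/8$. Then $\gamma L\ge4$, so $v\ge\gamma\lambda/4$ and $b\le\alpha v/2$. By (3.1), $D_v\le\alpha v/4$ with limiting probability at least $3/4$. On that event $D_v+b\le\alpha(v-D_v)$, and the FDP is one.

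### 3.2 Blocks on different scales

This example proves the lower bound in Theorem 2. Section 3.1 with $L=1$ satisfies the joint null and gives $W^{\mathrm J}\ge c\alpha$. It remains to treat $\alpha\lambda\ge16$.

Let $B=\lfloor\log_2(\lambda/\lceil1/\alpha\rceil)\rfloor$, so that $B\ge\frac12\log_2(\alpha\lambda)$. Take $B$ independent blocks. Block $i$ consists of $m_i=2^i\lceil1/\alpha\rceil\le\lambda$ identical variables, uniform on $(i,i+1)$ in both groups. The joint null holds, and the dependence constant is at most $\lambda$.

For large enough groups, there is an event $\mathcal A$, determined by the set of ranks of the cases, whose null probability lies in $[\alpha/32,\alpha/16]$. Use the score $1_{\mathcal A}/\min_kx_k$.

Suppose that $i$ is the first block whose observed data lie in $\mathcal A$. Let $Y$ be the number of decoys in blocks $1,\dots,i$ that lie in $\mathcal A$. Given the data, $\mathbb EY\le\alpha m_i/8$, so $Y\le\alpha m_i/4$ with probability at least $1/2$.

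The segment with final scores above $1/(i+1)$ has $D\le Y$ and $T\ge m_i-Y$. Since $\alpha m_i\ge2$, it satisfies $D+1\le\alpha T$ whenever $Y\le\alpha m_i/4$. Therefore
$$\mathrm{FDR}\ge\tfrac12\big(1-e^{-\alpha B/32}\big)\ge c\min\{1,\alpha\log(\alpha\lambda)\}.$$

### 3.3 Many permutations

The upper bound in Theorem 2 does not extend to $t\ge4$. Let all variables be identical, continuous and null. Use the rank-sum score with large equal groups, and let $P$ be its exact permutation $p$-value.

If $2^tP^h\le\alpha/8$, then the whole list has $D\le\alpha m/4$ with conditional probability at least $1/2$. For $m=\lceil2/\alpha\rceil$, this gives $\mathrm{FDR}\ge c\alpha^{1/h}$.

For even $t$, the conditional probability of a decoy label is at most the $\mathrm{Beta}(h,h)$ distribution function at $P$. Letting $m$ and then $n$ grow shows that the limiting FDR is at least the $\alpha/(1+\alpha)$ quantile of that law. With 49 permutations and $\alpha=0.05$, this quantile is about $0.38$.

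### 3.4 Rare values

Some condition on rare values is unavoidable in Theorem 4(b). Let $t=2$ and $n_0=n_1\ge k\ge2$, where $2^{-k}\le\alpha'$. Suppose all case entries are zero and the control entries are independent Bernoulli$(1/n_1)$ variables.

Let the score be the indicator that all cases are zero and at least $k$ controls are one. A variable with target score one gets a decoy label with probability at most $\alpha'/2$, and the other variables have all scores zero. As $m\to\infty$, the unmodified procedure at level $\alpha'$ therefore rejects a positive fraction of the variables.

Now change each case, independently with probability $1/n_1$, into a vector of ones. Every variable becomes null, yet with probability at least $1/4$ no case is changed. Hence any procedure with $\mathrm{FDR}\le q$ under arbitrary dependence makes a discovery in the first model with probability at most $4q$.

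## 4. Related works

Target-decoy competition comes from proteomics (Elias and Gygi, 2007). FDR control with the $+1$ correction and conditionally independent null labels was proved by He et al. (2015) and Barber and Candès (2015). Emery et al. (2019) developed competition with several decoys. Lee et al. (2026) allow competitions of unequal sizes, assuming exchangeability conditional on the other tests.

Barber et al. (2020), Li and Candès (2021) and Zhang (2026) bound the FDR of such thresholds when the labels are dependent. Zhang also gives severe failures, and Section 3.3 is a version of that phenomenon with finitely many permutations. Theorems 1 and 2 use additional structure: the decoys are independent given the data. Gao and Zhao (2023) obtain control with independent negative controls, assuming a common null law and positively dependent scores.

Logarithmic corrections go back to Benjamini and Yekutieli (2001). Armstrong (2022) extended them to compound $p$-values. Barber and Samworth (2025) showed that a logarithmic loss can occur for compound $p$-values even under positive dependence, and Section 3.2 uses the same idea of errors accumulating across scales.

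Bounding the variance of null counts is a familiar route to asymptotic control, for example in Dai et al. (2023). Here the bound is derived, for all scores, from the law of one subject. The tensorization in Lemma 1 is known. It is due to Witsenhausen (1975) for pairs, and Beigi and Gohari (2018) treat several variables.

Other finite-sample methods rely on a known conditional law (Fithian and Lei, 2022), a known dependency graph (Nguyen and Fithian, 2025), or joint permutation invariance of the null variables (Westfall and Young, 1993; Hemerik et al., 2019). Theorem 4(a) needs none of these, but it requires variables with finitely many values.

## 5. Conclusion

For independent subjects, one constant of a single subject's law governs the worst-case behaviour of decoy permutations, uniformly in the score and the sample size. It determines how small the level of the unmodified procedure must be, and the order of the offset that restores control.

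Two limitations remain. For $t\ge4$, Theorem 1 identifies the threshold but not the exact rate below it. Also, the numerical constants in Theorems 3 and 4 are conservative, and we have not evaluated the corrected procedures on data.

## Supplementary Materials

Throughout, $\mathcal N$ is nonempty and all sums over $j$ are over $\mathcal N$.

### S1. Preliminaries

Let $\omega_j$ collect all the random draws of Algorithm 1 for variable $j$.

**Lemma 1.** *If $\xi_j$ is a bounded function of $\omega_j$ and the $n$ values of variable $j$, then $\operatorname{Var}(\sum_j\xi_j)\le\lambda\sum_j\operatorname{Var}\xi_j$.*

*Proof.* Regard each subject as a row, and regard $(\omega_j)_j$ as one more row. The rows are independent, and each satisfies (2.1). We use induction on the number of rows.

Let $\mathcal G$ be generated by the first row. Then $\mathbb E(\xi_j\mid\mathcal G)$ depends only on the $j$th entry of that row. By (2.1) and the induction hypothesis,
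$$\begin{aligned}\operatorname{Var}\sum_j\xi_j&=\operatorname{Var}\sum_j\mathbb E(\xi_j\mid\mathcal G)+\mathbb E\operatorname{Var}\Big(\sum_j\xi_j\,\Big|\,\mathcal G\Big)\\&\le\lambda\sum_j\big[\operatorname{Var}\mathbb E(\xi_j\mid\mathcal G)+\mathbb E\operatorname{Var}(\xi_j\mid\mathcal G)\big]=\lambda\sum_j\operatorname{Var}\xi_j.\qquad\square\end{aligned}$$

**Thresholds.** A threshold $s=(s',s'')$ *admits* a score $z$ of variable $j$ if $z>s'$, or if $z=s'$ and $\eta_j\le s''$. We include the empty threshold, which admits nothing, and the full threshold, which admits everything. Thresholds are nested, and the admitted final scores form an initial segment of the list. Because the $\eta_j$ are independent and uniform, each expected count used below takes every value between zero and its value at the full threshold.

Write $T_0$ and $D_0$ for the numbers of null target and null decoy labels in a segment. Write $T_0(s)$ and $D_0(s)$ for the segment admitted by $s$. For a null variable, the rank of the target is uniform given the sorted scores. Step 2 of Algorithm 1 therefore gives
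$$\mathbb ET_0(s)=\mathbb ED_0(s)=:\mu(s).\tag{S.1}$$
By Lemma 1, both counts have variance at most $\lambda\mu(s)$.

**Quantiles.** Let $O_j$ be the multiset of values of variable $j$, and let $S_j^*$ be a fresh decoy score. To each score $z$ of variable $j$ assign the quantile
$$\Pr(S_j^*>z\mid O_j)+U\Pr(S_j^*=z\mid O_j),$$
using a new independent uniform $U$ each time. Ranking by ascending quantile implements Step 1.

Let $P_j$ be the quantile of the target. For $j\in\mathcal N$, it is uniform and independent of $(O_j,\eta_j)$. Let $\mathcal F$ be generated by the data and all the $P_j$ and $\eta_j$. Given $\mathcal F$, the decoy quantiles are independent and uniform.

Let $F_j(s)$ be the probability, given $(O_j,\eta_j)$, that $s$ admits $S_j^*$. Almost surely, a score is admitted exactly when its quantile is at most $F_j(s)$.

**Chernoff bounds.** If $Y$ is a sum of independent variables with values in $[0,1]$, then
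$$\Pr(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8},\qquad \Pr(Y\ge x)\le2^{-x}\quad\text{for }x\ge6\,\mathbb EY.\tag{S.2}$$

### S2. Upper bounds in Theorems 1 and 2

Let $V_k$ be the number of null target labels before the $k$th null decoy label. If there are fewer than $k$ null decoy labels, $V_k$ counts all null target labels. In the segment selected by the unmodified procedure, $k=D_0+1$ satisfies $k\le\alpha T$ and $T_0\le V_k$. Hence
$$\mathrm{FDP}\le\min\{1,\alpha V^*\},\qquad V^*=\max_{k\ge1}V_k/k.\tag{S.3}$$

**Lemma 2.** *For all $y,\ell\ge1$,*
$$\Pr(V^*\ge y)\le Ce^{-\ell}+C\ell\sqrt\lambda\,y^{-(h+1)/(2h)}.\tag{S.4}$$
*If $t=2$ and the joint null holds, then also*
$$\Pr(V^*\ge y)\le Ce^{-\ell}+C\ell(1+\log\lambda)/y.\tag{S.5}$$

*Proof.* Put $B=48\cdot3^{t-1}$. We may assume $\ell/y\le1/(8B)$, since otherwise both bounds exceed one for large $C$. Put $a=(64\ell/y)^{1/h}\le1$.

If $V^*\ge y$, then $V_k\ge yk/2$ for some $k\in\{1,2,4,\dots\}$. Fix such a power of two $k$, and write $v=yk/2$.

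*Step 1: targets with large quantiles.* Let $u=\lceil v/2\rceil$. Let $E$ be the event that at least $u$ of the variables counted by $V_k$ have $P_j>a$.

Order the null variables with $P_j>a$ by descending target score, breaking ties by $\eta_j$. Let $J$ be the first $u$ of them. This set is $\mathcal F$-measurable. If there are fewer than $u$ such variables, $E$ cannot occur.

A variable with a decoy label has a final score at least as large as its target score. On $E$, every decoy label in $J$ therefore precedes a target label counted by $V_k$. So $J$ contains fewer than $k$ decoy labels.

Given $\mathcal F$, the labels are independent. A member of $J$ gets a decoy label with probability at least $a^h/2$, since this happens with probability at least $1/2$ when its first $h$ decoys beat the target. The conditional mean number of decoy labels in $J$ is thus at least $ua^h/2\ge8\ell k$. By (S.2), $\Pr(E)\le e^{-\ell k}$.

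For a threshold $s$, put
$$f_j=\min\{F_j(s),a\},\qquad Z=\sum_j1\{P_j\le f_j\}.$$
Suppose $V_k\ge v$ and $E$ does not occur. Then more than $v/2$ of the counted variables have $P_j\le a$. If $D_0(s)\ge k$, or if $s$ is full, all of them are admitted, and so $Z\ge v/2$. Consequently
$$\Pr(V_k\ge v)\le e^{-\ell k}+\Pr(Z\ge v/2)+\Pr\big(Z<v/2,\ D_0(s)<k,\ s\text{ not full}\big).\tag{S.6}$$

*Step 2: the general bound.* Put $M=\max\{\sqrt{\lambda av},\,B\ell k\}$. Choose a deterministic $s$ with $\mathbb EZ=M$. If none exists, take $s$ full, so that $\mathbb EZ<M$.

If $M=\sqrt{\lambda av}$, Markov's inequality gives $\Pr(Z\ge v/2)\le2\sqrt{\lambda a/v}$. Otherwise $M=B\ell k\le v/4$. Lemma 1 gives $\operatorname{Var}Z\le\lambda M$, and so
$$\Pr(Z\ge v/2)\le\min\Big\{\frac{2M}v,\frac{16\lambda M}{v^2}\Big\}\le\sqrt{32}\,\frac Mv\sqrt{\frac\lambda v}\le C\sqrt{\frac{\lambda a}v}.$$
The last step uses $M/v=Ba^h/32$ and $a^h\le\sqrt a$.

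For the last term of (S.6), we may assume $\mathbb EZ=\sum_j\mathbb Ef_j=M$. Consider a null variable with $P_j\in[1/3,2/3]$. Suppose its first decoy quantile is below $f_j/3$, the next $\lceil t/2\rceil-1$ are below $1/3$, and the rest are above $2/3$. Then the target has rank $\lceil t/2\rceil+1$. The variable gets a decoy label, and its final score is its best score, which is admitted. This event has conditional probability $3^{1-t}f_j$. Therefore
$$\mathbb E(D_0(s)\mid\mathcal F)\ge3^{1-t}A,\qquad A=\sum_jf_j\,1\{1/3\le P_j\le2/3\}.$$

We have $\mathbb EA=M/3$. Since $f_j\le a$, Lemma 1 gives $\operatorname{Var}A\le\lambda aM/3$. Hence
$$\Pr(A<M/6)\le12\lambda a/M\le12\sqrt{\lambda a/v}.$$
When $A\ge M/6$, the conditional mean of $D_0(s)$ is at least $8\ell k$. By (S.2), $\Pr(D_0(s)<k\mid\mathcal F)\le e^{-\ell k}$ on that event. Altogether,
$$\Pr(V_k\ge yk/2)\le2e^{-\ell k}+C\sqrt{\frac{\lambda a}{yk}}.\tag{S.7}$$
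Summing over the powers of two proves (S.4).

*Step 3: the joint null.* Now $t=2$ and $a=64\ell/y$. By (S.7), the powers of two $k\ge\lambda$ contribute at most $Ce^{-\ell}+C\ell/y$ in total.

For $k<\lambda$, condition on all the pairs $(O_j,\eta_j)$ with $j\in\mathcal N$. Under the joint null, permuting the subjects preserves the law of the null variables and fixes these pairs. Each null $P_j$ therefore remains uniform.

The possible scores are now finite in number, and the $\eta_j$ are almost surely distinct. As the threshold is relaxed, $\sum_jf_j$ increases in steps of at most $a\le1$. Choose $s$ with $24\ell k\le\sum_jf_j\le25\ell k$, or take $s$ full if the sum never reaches $24\ell k$. The derivation of (S.6) applies to this $\mathcal F$-measurable threshold.

Markov's inequality gives $\Pr(Z\ge v/2)\le100\ell/y$. If $Z<v/2$ and $s$ is not full, then
$$\mathbb E(D_0(s)\mid\mathcal F)=\sum_j\min\{F_j(s),P_j\}\ge\sum_jf_j-aZ\ge24\ell k-16\ell k=8\ell k.$$
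By (S.2) and (S.6), $\Pr(V_k\ge v)\le2e^{-\ell k}+100\ell/y$. There are at most $1+\log_2\lambda$ powers of two below $\lambda$, which proves (S.5). $\square$

For Theorem 1, put $x=\alpha\lambda^{h/(h+1)}$ and $\beta=(h+1)/(2h)$. For Theorem 2, put $x=\alpha(1+\log\lambda)$ and $\beta=1$. In both cases $\beta\le1$ and $\alpha\le x\le1$.

Apply Lemma 2 with $\ell=\log(e/x)$ and $y=z/\alpha$, for $x\le z\le1$. By (S.3),
$$\mathrm{FDR}\le x+\int_x^1\big(Cx+C\ell\,(x/z)^\beta\big)\,dz\le Cx^\beta\log^2(e/x).\qquad\square$$

### S3. Upper bound in Theorem 3, and Corollary 1

Define
$$\Phi(\alpha,b)=\max\ \min\Big\{1,\frac{\alpha T_0}{D_0+b}\Big\},$$
where the maximum is over all initial segments. Any segment satisfying (2.2) has $\mathrm{FDP}\le\Phi(\alpha,b)$. The upper bound in Theorem 3 thus follows from the next lemma.

**Lemma 3.** *If $\varepsilon\in(0,1]$ and $b\ge\lambda\varepsilon^{-3}\log(e/\alpha)$, then $\mathbb E\Phi(\alpha,b)\le(1+6\varepsilon)^2\alpha$.*

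*Proof.* Put $x_i=b(1+\varepsilon)^i$. Let $I$ be the first index with $x_I-b\ge|\mathcal N|/2$, which is the value of $\mu$ at the full threshold. Let $s_0$ be empty, let $s_I$ be full, and choose $\mu(s_i)=x_i-b$ for $0<i<I$. Define
$$\xi_i=\frac{(T_0(s_i)+b-x_i)_+}{x_i}\quad(1\le i\le I),\qquad \zeta_i=\frac{(x_i-b-D_0(s_i))_+}{x_i}\quad(0\le i<I).$$
Then $\zeta_0=0$. By (S.1) and Lemma 1, $\mathbb E\xi_i^2$ and $\mathbb E\zeta_i^2$ are at most $\lambda/x_i$.

Every initial segment lies between those of $s_i$ and $s_{i+1}$ for some $i<I$. It then satisfies
$$T_0\le x_{i+1}(1+\xi_{i+1}),\qquad D_0+b\ge\max\{b,\ x_i(1-\zeta_i)\}.$$
Put $w_i=\min\{1,4\alpha x_i/b\}$. We bound $\min\{1,\alpha T_0/(D_0+b)\}$ in three cases.

- If $\xi_{i+1}\le1$ and $\zeta_i\le1/2$, it is at most $\alpha(1+\varepsilon+4\xi_{i+1}+4\zeta_i)$.
- If $\xi_{i+1}>1$, then $T_0\le2\xi_{i+1}x_{i+1}$, and it is at most $\xi_{i+1}^2w_{i+1}$.
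- If $\xi_{i+1}\le1$ and $\zeta_i>1/2$, then $T_0\le4x_i$, and it is at most $4\zeta_i^2w_i$.

Use $\mathbb E\max_i\xi_i\le(\sum_i\mathbb E\xi_i^2)^{1/2}$, and likewise for $\zeta$. This gives
$$\mathbb E\Phi\le\alpha\Big(1+\varepsilon+8\Big(\sum_{i\ge1}\frac\lambda{x_i}\Big)^{1/2}\Big)+5\sum_{i\ge1}\frac{\lambda w_i}{x_i}.$$
The first sum equals $\lambda/(b\varepsilon)\le\varepsilon^2$. Since $\log(1+\varepsilon)\ge\varepsilon\log2$, the second satisfies
$$\sum_{i\ge1}\frac{\lambda w_i}{x_i}\le\frac{\lambda}{b\log(1+\varepsilon)}\int_0^\infty\min\{e^{-u},4\alpha\}\,du\le\frac{4\alpha\lambda\log(e/\alpha)}{b\varepsilon\log2}\le6\alpha\varepsilon^2.$$
Hence $\mathbb E\Phi\le\alpha(1+9\varepsilon+30\varepsilon^2)\le(1+6\varepsilon)^2\alpha$. $\square$

*Proof of Corollary 1.* Fix $\varepsilon\in(0,1]$ with $(1+\varepsilon)\alpha<1$, and put $b=\lambda\varepsilon^{-3}\log(e/\alpha)$. If $R>b/(\varepsilon\alpha)$, the selected segment satisfies $D+b\le(1+\varepsilon)\alpha T$. Lemma 3 at level $(1+\varepsilon)\alpha$ gives
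$$\mathrm{FDR}\le(1+6\varepsilon)^2(1+\varepsilon)\alpha+\Pr\big(0<R\le b/(\varepsilon\alpha)\big).$$
The last term tends to zero by assumption. Now let $\varepsilon\downarrow0$. $\square$

### S4. Proof of Theorem 4

(a) Let $\Gamma_g=\mathbb E\widehat\Gamma_g$, which is the covariance matrix of $e(X)$ in group $g$. Let $\kappa$ be the smallest probability of any of the $K$ values of any null variable. If $\kappa=0$, then $\hat\lambda=\infty$ almost surely and nothing is rejected. Assume $\kappa>0$.

View centered functions $f_j$, $j\in\mathcal N$, as a vector $f\in\mathbb R^{mK}$ with zeros in the non-null coordinates. In group $g$,
$$\operatorname{Var}\sum_jf_j(X_j)=f^{\mathsf T}\Gamma_gf,\qquad \sum_j\operatorname{Var}f_j(X_j)\ge\kappa|f|^2.$$
Thus (2.1) holds with the constant $\max_g\|\Gamma_g\|/\kappa$. Taking a single nonconstant $f_j$ shows that this constant is at least one. Hence the dependence constant satisfies $\lambda\le\max_g\|\Gamma_g\|/\kappa$.

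Put $\delta=2^{-\ell_0}=\varepsilon q/3$. Let $f$ be a unit leading eigenvector of $\Gamma_g$. Then $f^{\mathsf T}\widehat\Gamma_gf$ is an average of $\nu$ independent variables in $[0,m]$ with mean $\|\Gamma_g\|$. By (S.2), with probability at least $1-\delta$,
$$\|\Gamma_g\|\le\max\{2\|\widehat\Gamma_g\|,\ 8m\ell_0/\nu\}.$$

Next fix a null variable and a value of probability $\kappa$. Its count is Binomial$(n,\kappa)$ and is at least $n\hat\kappa$. By (S.2), with probability at least $1-\delta$, this count is less than $\max\{6n\kappa,\ell_0\}$. On that event, either $\hat\lambda=\infty$ or $\kappa>\hat\kappa/6$.

It follows that $\hat\lambda\ge\lambda$ with probability at least $1-3\delta$. In that case any selected segment satisfies (2.2) with the deterministic offset $b=\lambda\varepsilon^{-3}\log(e/\alpha)$. Lemma 3 gives
$$\mathrm{FDR}\le\mathbb E\Phi(\alpha,b)+3\delta\le(1-\varepsilon)q+\varepsilon q=q.$$

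(b) By (S.2), $\Pr(\hat\kappa<\kappa_0/2)\le mKe^{-n\kappa_0/8}\to0$. Also $\|\Gamma_g\|\le\lambda_*$, because $\operatorname{Var}f_j(X_j)\le|f_j|^2$.

We use the following consequence of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If $Y$ is a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $m$, then $\Pr(\|Y\|\ge x)\le d\,2^{-x/m}$ for $x\ge6\|\mathbb EY\|$.

Taking $Y=\nu\widehat\Gamma_g$ and $d=mK$ gives $\|\widehat\Gamma_g\|=O_P(\lambda_*+m\log(2m)/\nu)$. The bound on $\hat b$ follows.

(c) The segment selected by the unmodified procedure satisfies $D\le\alpha'T$ and $\hat b\le(\alpha-\alpha')T$. It therefore satisfies $D+\hat b\le\alpha T$, so Algorithm 2 selects a segment at least as long. $\square$
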